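\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{\LARGE \bf
A Short Proof of Collision-Free Connectivity Maintenance under Admissible Lipschitz Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the main theorem of Wang, Ames, and Egerstedt on composite barrier functions: a team of double integrator robots that starts in the safe and connected set remains there under any Lipschitz controller satisfying the barrier inequality on that set. The barrier is a product of pairwise factors. One explicit change of velocity shows that the smallest factor decays at most exponentially while the state is bounded. The argument covers every class $\mathcal{K}$ function, as the original statement allows, whereas the original comparison argument needs this function to be locally Lipschitz. The feasibility lemma that precedes the original theorem is not used, and examples show that it is false in general.
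\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Robots that work as a team must stay far enough apart to avoid collisions and close enough to communicate. Wang, Ames, and Egerstedt \cite{wae} encoded each pairwise requirement by a braking barrier of the type in \cite{borrmann}, and multiplied these barriers into one function $B$. Their main result \cite[Theorem 4.2]{wae} states that a Lipschitz controller preserves all of the requirements if it satisfies the single inequality $\dot B\geq-\alpha(B)$ where $B>0$. Here $\alpha$ is of class $\mathcal{K}$, i.e., continuous, strictly increasing, and zero at zero.

The proof in \cite{wae} has two parts. A feasibility lemma is derived from a weighted graph Laplacian, and a general invariance theorem is derived from B-derivatives, class $\mathcal{KL}$ functions, and the comparison lemma. The second part invokes \cite[Lemma 4.4]{khalil}, which assumes that $\alpha$ is locally Lipschitz. With that extra assumption it reduces to a standard Gr\"onwall estimate. Without it the general invariance theorem fails, as shown by $\dot x=-1$, $B=\max\{x,0\}^3$, and $\alpha(s)=3s^{2/3}$, which is essentially \cite[Example 4]{konda}. A proof of the theorem as stated must therefore use the structure of the robots' barrier.

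Other invariance results do not apply directly. The approach through Nagumo's theorem \cite{xu} needs a nonzero gradient on the boundary (see \cite{konda}), but the gradient of a product vanishes wherever two factors do. The comparison theorem in \cite{konda} treats closed sets and imposes the inequality outside the set as well. Glotfelter, Cort\'es, and Egerstedt \cite{glotfelter} composed barriers by taking their minimum, and Wu et al.\ \cite[Proposition 5]{wu} proved invariance for pairwise braking barriers. Those works assume an inequality for the minimum or for each barrier, while here only the product is constrained.

This paper contributes a proof for every class $\mathcal{K}$ function that replaces both parts of the original argument by the product rule and one inner product bound. We know of no earlier complete proof in this generality. Comparing a Lipschitz vector field at a state and at a nearest boundary point is a classical idea of Bony \cite{bony}, see also \cite{redheffer}, and the use of the minimum follows \cite{glotfelter}. The step added here is to move to the boundary in the velocity variables alone. This makes exactly one factor vanish and leaves all square roots unchanged. We also show that the feasibility lemma is false in general, so that the existence of the controller has to remain a hypothesis.

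Section \ref{sec:setup} recalls the model and the barrier, and Section \ref{sec:proof} contains the whole proof. Section \ref{sec:examples} gives examples concerning feasibility, and Section \ref{sec:conclude} concludes.

\section{Composite Barrier Functions for Robot Teams}\label{sec:setup}
This section restates the setting of \cite{wae} in a notation that treats both kinds of requirement alike. Consider $N\geq2$ planar robots with dynamics
\begin{equation}\label{eqn:dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,N,
\end{equation}
also written $\dot x=f(x)+g(x)u$ with $x=(p,v)\in\R^{4N}$. The input set $U\subseteq\R^{2N}$ is arbitrary. Fix a braking constant $a>0$, distances $0<D_s<D_c$, and a simple undirected graph $\mathcal{G}=(V,E)$ on the robots.

Let $r_{ij}=\|p_i-p_j\|$ and $n_{ij}=(p_i-p_j)/r_{ij}$. List the margins
\[
r_{ij}-D_s\quad(i<j),\qquad D_c-r_{ij}\quad((i,j)\in E)
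\]
as $d_1(p),d_2(p),\dots$, and put $w_k=\nabla d_k(p)$, so that $\dot d_k=w_k^Tv$. The pairwise barriers and their product are
\begin{equation}\label{eqn:h}
h_k=2\sqrt{a d_k}+w_k^Tv,\qquad B=\prod_k h_k .
\end{equation}
They are smooth wherever all margins are positive. Define
\begin{align*}
\T&=\{x \mid d_k\geq0,\ h_k>0\ \text{for all }k\},\\
\T^\circ&=\{x \mid d_k>0,\ h_k>0\ \text{for all }k\}.
\end{align*}
On $\T$, the function $B$ equals the barrier $\prod_k\max\{h_k,0\}$ of \cite{wae}. As in that paper, no speed limit enters the definition of $\T$.

\textit{Definition 2.1}: A trajectory is \textit{safe and connected} if $x(t)\in\T$ for all $t\geq0$.

For a class $\mathcal{K}$ function $\alpha$, the admissible control space is
\[
K_\T(x)=\{u\in U\mid L_fB(x)+L_gB(x)u+\alpha(B(x))\geq0\}.
\]

\textit{Definition 2.2}: A controller $u:\R^{4N}\to\R^{2N}$ is \textit{admissible} if $u(x)\in K_\T(x)$ for all $x\in\T^\circ$.

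With dots denoting derivatives along the closed loop, an admissible controller satisfies
\begin{equation}\label{eqn:cert}
\dot B\geq-\alpha(B)\quad\text{on }\T^\circ.
\end{equation}
Nothing is required on $\T\setminus\T^\circ$, where $B$ is not differentiable. A Lipschitz controller given only on $\T$ is covered too: a component $\varphi$ with Lipschitz constant $\Lambda$ has the Lipschitz extension $\inf_{z\in\T}(\varphi(z)+\Lambda\|x-z\|)$ to $\R^{4N}$ \cite{mcshane}.

The proof needs one geometric fact,
\begin{equation}\label{eqn:gram}
w_k^Tw_k=2,\qquad w_l^Tw_k\leq1\quad(l\neq k).
\end{equation}
Indeed, $w_k$ has a unit vector in the block of each of its two robots, and zeros elsewhere. Different pairs share at most one robot, and the two margins of the same pair have opposite gradients.

\section{Safety and Connectivity from the Smallest Factor}\label{sec:proof}
We first turn the inequality for the product into a linear inequality for its smallest factor.

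\begin{lemma}\label{lm:min}
Let $u$ be admissible and locally Lipschitz on $\R^{4N}$. For each bounded set $S\subseteq\T^\circ$ there is a constant $L$ such that
\[
\dot h_k(x)\geq-Lh_k(x)
\]
whenever $x\in S$ and $h_k(x)=\min_l h_l(x)$.
\end{lemma}
\begin{proof}
Write $x=(p,v)$ and $m=h_k(x)$, and let
\[
x_s=\left(p,\ v-\tfrac12 s m\,w_k\right),\quad 0\leq s\leq1,\qquad y=x_1 .
\]
By (\ref{eqn:h}), (\ref{eqn:gram}), and the minimality of $m$,
\[
h_k(x_s)=(1-s)m,\qquad h_l(x_s)\geq m/2\quad(l\neq k).
\]
Thus $x_s\in\T^\circ$ for $s<1$, and $h_k$ is the only factor that vanishes at $y$. Applying (\ref{eqn:cert}) at $x_s$ and letting $s\to1$ gives
\[
\dot h_k(y)\prod_{l\neq k}h_l(y)=\dot B(y)\geq-\alpha(0)=0,
\]
so $\dot h_k(y)\geq0$.

To return to $x$, differentiate (\ref{eqn:h}):
\[
\dot h_k=\sqrt{a/d_k}\;w_k^Tv+\ddot d_k,\qquad
\ddot d_k=v^T(\nabla^2d_k)v+w_k^Tu .
\]
Since $\|x-y\|\leq m$ and $m$ is bounded on $S$, both points lie in a compact set that depends only on $S$ and on which all $r_{ij}\geq D_s$. The functions $\ddot d_k$ are locally Lipschitz where the positions are distinct, so they have a common Lipschitz constant $L$ on this set. Hence
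\begin{align*}
\dot h_k(x)&\geq\dot h_k(x)-\dot h_k(y)\\
&=\sqrt{a/d_k}\;m+\ddot d_k(x)-\ddot d_k(y)\geq-Lm .
\end{align*}
\end{proof}

The coefficient $\sqrt{a/d_k}$ is unbounded near $d_k=0$, but it appears with a favorable sign and needs no estimate. We can now prove \cite[Theorem 4.2]{wae}.

\begin{theorem}\label{thm:main}
{\it Let $\mathcal{G}$ be any required connectivity graph and $\alpha$ any class $\mathcal{K}$ function. Under an admissible Lipschitz controller, every trajectory of (\ref{eqn:dyn}) with $x(0)\in\T$ is safe and connected. If the admissible controller is only locally Lipschitz on $\R^{4N}$, the trajectory stays in $\T$ as long as it exists.}
\end{theorem}
\begin{proof}
A Lipschitz closed loop has solutions for all time, so it suffices to prove the second claim. By (\ref{eqn:h}),
\begin{equation}\label{eqn:wall}
d_k=0\ \text{ and }\ h_k>0\quad\Longrightarrow\quad\dot d_k>0 .
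\end{equation}
Therefore $x(t)\in\T^\circ$ for all small $t>0$, and after a shift of time we may assume $x(0)\in\T^\circ$.

Suppose the trajectory first leaves the open set $\T^\circ$ at time $\tau$. Take $L$ from \textit{Lemma} \ref{lm:min} with $S=x([0,\tau))$, and let $m(t)=\min_l h_l(x(t))$. This function is locally Lipschitz on $[0,\tau)$. Wherever it is differentiable in $(0,\tau)$, we have $\dot m=\dot h_k$ for any minimizing index $k$, because $h_k-m$ has a minimum there. Thus $\dot m\geq-Lm$ almost everywhere, and $e^{Lt}m(t)$ is nondecreasing. By continuity,
\begin{equation}\label{eqn:pos}
h_k(x(\tau))>0\quad\text{for all }k .
\end{equation}
Since $x(\tau)\notin\T^\circ$, some margin $d_k$ must vanish at $\tau$. By (\ref{eqn:wall}) it was negative just before $\tau$, a contradiction.
\end{proof}

\textit{Remark 3.1}: If $\alpha$ is locally Lipschitz, the standard estimate behind the argument in \cite{wae} can replace the lemma. Then $\alpha(B)\leq CB$ on $[0,\tau)$ for some $C$, so $e^{Ct}B$ is nondecreasing and (\ref{eqn:pos}) follows. In this case any locally integrable input is allowed, and (\ref{eqn:cert}) is needed only almost everywhere along the trajectory.

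\textit{Remark 3.2}: For general $\alpha$, local Lipschitz continuity of $u$ on the open set $\T^\circ$ alone is not enough. Take $N=2$, $E=\emptyset$, $U=\R^4$, and $\alpha(s)=\sqrt s$. The controller $u=-\frac12(L_fB+\sqrt B)w_1$ is smooth on $\T^\circ$ and gives $\dot B=-\sqrt B$, so $B$ cannot stay positive beyond time $2\sqrt{B(x(0))}$.

\section{Feasibility Examples}\label{sec:examples}
\textit{Theorem} \ref{thm:main}, like the original, takes an admissible controller as given. Separately, \cite[Lemma 4.1]{wae} asserts that $K_\T(x)$ is never empty. The examples below, which play no part in the proof, show that admissible controllers exist in some cases and not in others. They use the identities
\begin{align}
\ddot r_{ij}&=\frac{\|v_i-v_j\|^2-\dot r_{ij}^2}{r_{ij}}+n_{ij}^T(u_i-u_j),\label{eqn:rdd}\\
\dot h_k&=\sqrt{a/d_k}\;h_k-2a+\ddot d_k .\label{eqn:hd}
\end{align}
For two robots joined by an edge, write $r=r_{12}$, $d_1=r-D_s$, and $d_2=D_c-r$.

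\subsection{An Admissible Controller}
Take two robots joined by an edge, with $U=\R^4$. Let $D=D_c-D_s$ and $\gamma=2\sqrt{a/D}$. By (\ref{eqn:rdd}), we can choose $u_1=-u_2$ parallel to $n_{12}$ so that
\[
\ddot d_k=2a(1-2d_k/D)-\gamma\dot d_k
\]
for $k=1$, and hence also for $k=2$. This controller is smooth for $r>0$ and can be cut off smoothly within $r<D_s$. On $\T^\circ$ we have $0<d_k<D$, so (\ref{eqn:hd}) gives
\[
\dot h_k\geq4a\left(\sqrt{d_k/D}-d_k/D\right)-\gamma h_k\geq-\gamma h_k .
\]
The controller is therefore admissible for $\alpha(s)=2\gamma s$.

\subsection{Infeasibility with Bounded Inputs}
Now impose on the same two robots the bound $\|u_i\|\leq a$ of \cite{wae}. Fix $r\in(D_s,D_c)$ and $c>0$, and let
\[
p_1-p_2=(r,0),\qquad v_1=-v_2=\tfrac12\left(2\sqrt{ad_2}-\epsilon,\ c\right).
\]
Then $h_2=\epsilon$ and $h_1=H-\epsilon$, where $H=2\sqrt{ad_1}+2\sqrt{ad_2}$, so $x\in\T^\circ$ for small $\epsilon>0$. By (\ref{eqn:rdd}) and (\ref{eqn:hd}), every allowed input gives $\dot h_2\leq\epsilon\sqrt{a/d_2}-c^2/r$. Hence, uniformly over these inputs,
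\[
\dot B=h_1\dot h_2+\epsilon\dot h_1\leq-Hc^2/r+O(\epsilon).
\]
Since $\alpha(B)\to0$ as $\epsilon\to0$, the set $K_\T(x)$ is empty for small $\epsilon$, whichever $\alpha$ is chosen. These states obey any prescribed positive speed limit when $c$ and $d_2$ are small. This disproves \cite[Lemma 4.1]{wae}. A related obstruction, for collision avoidance among three robots with bounded inputs, appears in \cite[Proposition 7]{wu}.

\subsection{Infeasibility without Input or Speed Bounds}
Let $N=3$, $E=\{(1,2),(2,3)\}$, and $U=\R^6$. By the intermediate value theorem, some $\rho\in(D_s,D_c)$ satisfies
\[
\frac1{\sqrt{\rho-D_s}}+\frac1{\sqrt{2\rho-D_s}}=\frac1{\sqrt{D_c-\rho}} .
\]
Place the robots in order at $(-\rho,0)$, $(0,0)$, and $(\rho,0)$, with $v_1=v_3=0$ and $v_2=(0,c)$. All $\dot d_k$ vanish, so $x\in\T^\circ$ and $B$ does not depend on $c$. For every input, (\ref{eqn:rdd}) gives
\begin{align*}
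\frac{\dot B}{B}=\sum_k\frac{\ddot d_k}{2\sqrt{ad_k}}
&=\frac{\ddot r_{13}-\ddot r_{12}-\ddot r_{23}}{2\sqrt{a(2\rho-D_s)}}\\
&=-\frac{c^2}{\rho\sqrt{a(2\rho-D_s)}} .
\end{align*}
Thus, for any $\alpha$, the set $K_\T(x)$ is empty when $c$ is large. The Laplacian argument in \cite{wae} misses these states because edge weights of opposite signs can cancel.

\section{Conclusion and future work}\label{sec:conclude}
The safety and connectivity theorem of \cite{wae} was proved for admissible Lipschitz controllers, with no restriction on the graph, the input set, or the class $\mathcal{K}$ function. A change of velocity isolates the smallest factor of the barrier, and the Lipschitz bound prevents that factor from reaching zero in finite time. Since the admissible control space can be empty, a natural next step is to determine which graphs and input sets allow an admissible controller. The extension to switching graphs in \cite[Theorem 4.3]{wae}, whose barrier involves sums of products, was not treated here.

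\begin{thebibliography}{10}
\bibitem{wae} L.~Wang, A.~D. Ames, and M.~Egerstedt. Multi-objective compositions for collision-free connectivity maintenance in teams of mobile robots. arXiv:1608.06887, 2016.

\bibitem{borrmann} U.~Borrmann, L.~Wang, A.~D. Ames, and M.~Egerstedt. Control barrier certificates for safe swarm behavior. In \textit{IFAC Conference on Analysis and Design of Hybrid Systems}, 2015.

\bibitem{khalil} H.~K. Khalil. \textit{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{konda} R.~Konda, A.~D. Ames, and S.~Coogan. Characterizing safety: Minimal control barrier functions from scalar comparison systems. arXiv:1908.09323, 2019.

\bibitem{xu} X.~Xu, P.~Tabuada, J.~W. Grizzle, and A.~D. Ames. Robustness of control barrier functions for safety critical control. In \textit{IFAC Conference on Analysis and Design of Hybrid Systems}, pages 54--61, 2015. Corrected version: arXiv:1612.01554.

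\bibitem{glotfelter} P.~Glotfelter, J.~Cort\'es, and M.~Egerstedt. Nonsmooth barrier functions with applications to multi-robot systems. \textit{IEEE Control Systems Letters}, 1(2):310--315, 2017.

\bibitem{wu} P.~Wu, S.~F. Ghoreishi, N.~Bastian, M.~Imani, T.~Lan, and M.~Imani. Ontology-compiled control barrier functions for heterogeneous robot teams. arXiv:2611.20306, 2026.

\bibitem{bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \textit{Ann. Inst. Fourier}, 19(1):277--304, 1969.

\bibitem{redheffer} R.~M. Redheffer. The theorems of Bony and Brezis on flow-invariant sets. \textit{Amer. Math. Monthly}, 79(7):740--747, 1972.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \textit{Bull. Amer. Math. Soc.}, 40(12):837--842, 1934.
\end{thebibliography}
\end{document}
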